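# Fisher Information in the Generalized Sufficient Statistics of Multivariate Student Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayen and Kumar showed that Student distributions have a fixed number of sufficient statistics when sufficiency is defined through the Jones et al. or Basu et al. likelihood function. This paper determines how close such statistics can come to being sufficient for the true distribution of an i.i.d. sample. We fix the dimension $d$ and the degrees of freedom $\nu>0$, and consider affine equivariant vectors of $N$ sample sums. For each such statistic and every sample size $n$, we find the Fisher information about the location, up to factors depending only on $d$ and $\nu$. For the Cauchy distribution it is of the order of $\min\{n,N^{1+1/d}\}$. For every $\nu$, the retained fraction of information tends to one if and only if $N/n^{d/(\nu+d)}\to\infty$. For the total loss to tend to zero, the order $(n\log^\nu n)^{d/(\nu+d)}$ is necessary and sufficient. When $d\ge2$, polynomially fewer sums achieve efficiency if only translations and dilations need to be respected.

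**Index Terms:** Cramér-Rao bounds, Fisher information, polynomial interpolation, Student distribution, sufficient statistics.

## I. Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from the Student density
$$p_\theta(x)=|\Sigma|^{-1/2}p\big(\Sigma^{-1/2}(x-\mu)\big),\qquad p(x)\propto(1+|x|^2)^{-(\nu+d)/2},\quad x\in\mathbb R^d,$$
where $\theta=(\mu,\Sigma)$ and $\nu>0$ is known. This family is not exponential. By the Fisher-Darmois-Koopman-Pitman theorem, it has no smooth sufficient statistic of fixed dimension.

Gayen and Kumar [1] obtained such a statistic by changing the likelihood. They call $T$ sufficient with respect to a likelihood function $L_G$ if $L_G(x_1^n;\theta)-L_G(y_1^n;\theta)$ is free of $\theta$ whenever $T(x_1^n)=T(y_1^n)$. The likelihoods of Basu et al. [2] and Jones et al. [3] involve the sample only through $\sum_i p_\theta(X_i)^{\alpha-1}$. For $\alpha=1-2/(\nu+d)$ the summand is quadratic (see [4], [5] for the multivariate family). Hence the case $s=2$ of
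$$T_s:=\Big(\sum_{i=1}^nX_i^\gamma\Big)_{1\le|\gamma|\le s}$$
is sufficient in the generalized sense. Here $\gamma$ is a multi-index.

The Rao-Blackwell theorem and the Cramér-Rao bounds of [1] hold under a deformed distribution proportional to $\exp L_G$. The same is true of the completeness results of Singh et al. [6]. Dhadumia and Kumar [7] obtain attainable bounds when the whole sample is jointly Student. None of these results measures the information in $T_2$ under i.i.d. sampling.

The difference can be large. For the bivariate Cauchy distribution we have $\alpha=1/3$, and we shall see that $T_2$ is worth only a bounded number of observations, however large $n$ is. One may try to improve on [1] by choosing another likelihood, with more sufficient statistics. Among affine equivariant sample sums, the only candidates are the $T_s$. We therefore ask how much true information $T_s$ contains.

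The closest earlier work is that of Kagan [8] and Fintushal [9], who describe the information available to polynomial estimating functions. Carron [10] studies the information that escapes all of them. These approaches need finite population moments, so for Student distributions they stop below degree $\nu/2$. Higher power sums are dominated by extreme observations. They are nevertheless informative, because they can be used nonlinearly to locate these observations and remove their contribution. In dimension $d$, degree $s$ turns out to remove about $s^d$ of them. The rest lie in a ball of radius about $(n/s^d)^{1/\nu}$, on which polynomials of degree $s$ resolve frequencies up to the order of
$$\tau:=\big(s^{\nu+d}/n\big)^{1/\nu}.$$

We prove that $\tau$ governs the information. Specifically, we

- (i) find the order of the information about $\mu$ in $T_s$, for all $n,s\ge1$;
- (ii) show that the fraction lost decays exponentially in $\tau$, and no faster, for large $s$ and $1\le\tau\le s^{1/6}$;
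- (iii) deduce how many affine equivariant sums are needed for unbounded information, for efficiency, and for vanishing loss;
- (iv) show that affine equivariance has a polynomial cost when $d\ge2$.

Section II identifies the equivariant statistics. Section III gives the two main tools. Section IV proves (i), and Section V proves (ii)–(iv). Section VI concludes. The tools are proved in the Appendix.

Throughout, $c,C,s_0$ denote positive constants that depend only on $d$ and $\nu$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants. We write $\mathcal P_s$ for the polynomials of degree at most $s$, and $\|\cdot\|$ for the norm of $L^2(p)$.

## II. Equivariant Generalized Sufficient Statistics

In this section we reduce the problem to $T_s$ and introduce the quantity to be estimated.

**Definition 1.** Let $1,f_1,\dots,f_N$ be linearly independent continuous functions on $\mathbb R^d$, with $N\ge1$. The statistic $(\sum_if_j(X_i))_{j\le N}$ is *affine equivariant* if the span of $1,f_1,\dots,f_N$ is preserved by all invertible affine changes of variable.

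The Basu et al. and Jones et al. likelihoods have the form
$$L_G(x_1^n;\theta)=\Psi\Big(\theta,\sum_i\rho\big(|\Sigma^{-1/2}(x_i-\mu)|\big)\Big)$$
with $\rho$ continuous and nonconstant. For any likelihood of this form, the constants and the functions $\rho(|\Sigma^{-1/2}(\cdot-\mu)|)$ span an affine invariant space. If this space is finite-dimensional, its sample sums are sufficient with respect to $L_G$ and satisfy Definition 1.

**Proposition 2.** Every statistic in Definition 1 is an invertible affine function of some $T_s$. In particular, $N=\binom{s+d}{d}-1\asymp s^d$.

*Proof:* This is a classical fact about invariant spaces. See Sec-A.1 of the Appendix. ∎

In a model differentiable in quadratic mean, such as ours, the score of a statistic is the conditional expectation of the sample score [11]. Affine changes of the data act invertibly on $T_s$, and $p$ is rotation invariant. Hence the information matrix of $T_s$ for $\mu$ is a multiple of that of one observation, and the multiple is free of $\theta$.

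**Definition 3.** This multiple is the *effective sample size* $n_{\rm eff}=n_{\rm eff}(n,s)$.

Unless stated otherwise, we take $\mu=0$ and $\Sigma=I$. Put $\ell=-\partial_1\log p=(\nu+d)x_1/(1+|x|^2)$ and $S=\sum_i\ell(X_i)$. For $h\in L^2(p)$, put
$$\Delta(h):=\mathbb E\,\mathrm{Var}\Big[\sum_ih(X_i)\,\Big|\,T_s\Big].$$
Then $\sqrt\Delta$ is a seminorm, $\Delta(h)\le n\|h\|^2$, and
$$n_{\rm eff}\|\ell\|^2=\mathbb E\big(\mathbb E[S|T_s]^2\big),\qquad (n-n_{\rm eff})\|\ell\|^2=\Delta(\ell).\tag{1}$$
Note that $n_{\rm eff}$ is nondecreasing in $s$.

*Remark 1.* The Rao-Blackwell type estimators of [1] are functions of the generalized sufficient statistic. Under the true distribution, they therefore obey the usual Cramér-Rao inequality with $n_{\rm eff}$ in place of $n$.

## III. Samples With the Same Power Sums

In this section we show that $T_s$ fixes the low frequencies of a typical sample and leaves the high frequencies free. Both statements rest on an interpolation lemma.

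**Definition 4.** A finite set $Z\subset\mathbb R^d$ is *$k$-separable* if, for every $z\in\mathbb R^d$, there is $P_z\in\mathcal P_k$ such that:

- $P_z(z)=1$;
- $P_z$ vanishes on $Z$, except possibly at one point $z^*$ of $Z$ nearest to $z$;
- $|P_z(x)|\le e^{k^{4/5}}(1+|x|^2)^{k/2}$ for all $x$.

A random finite set is *$K$-sparse* if, for every $j\ge1$, its ordered $j$-tuples of distinct points have intensity at most $\prod_{i\le j}K(1+|x_i|)^{-\nu-d}$.

**Lemma 5.** There is $\varepsilon=\varepsilon(d,\nu)>0$ such that, for large $k$, an $\varepsilon k^d$-sparse set is $k$-separable with probability at least $1-e^{-k^{1/5}}$.

*Proof:* See Sec-B.1 of the Appendix. ∎

The order $k^d$ is optimal, since $\dim\mathcal P_k\asymp k^d$. Interpolation with localized kernels is well known for separated points [12], [13], but a random set of this size contains clusters. We distribute its points among dyadic scales by a matching argument, akin to parking on a tree [14]. This avoids any logarithmic loss in the degree.

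**Proposition 6.** There is $c_1\in(0,1]$ such that, for $s\ge s_0$ and every $n$, some set $\mathcal G$ of samples has the following properties.

- (a) $\mathbb P_\mu(\mathcal G)\ge1-e^{-cs^{1/5}}$ whenever $|\mu|\le s/(\tau\sqrt n)$.
- (b) If $x_1^n,y_1^n\in\mathcal G$ and $T_s(x_1^n)=T_s(y_1^n)$, then
$$\Big|\sum_je^{i\xi\cdot x_j}-\sum_je^{i\xi\cdot y_j}\Big|\le e^{-cs}\qquad\text{for }|\xi|\le c_1\tau.$$

*Proof:* See Sec-B.2 of the Appendix. ∎

Applying this to two samples that are conditionally independent given $T_s$, we get
$$\Delta(e^{i\xi\cdot x})\le Cn^2e^{-cs^{1/5}}\qquad\text{for }|\xi|\le c_1\tau.\tag{2}$$

For the converse, we move some observations and let a separate group compensate, so that $T_s$ stays fixed. This produces random variables orthogonal to every function of $T_s$.

**Proposition 7.** There is $a=a(d,\nu)>0$ such that the following holds for $s\ge s_0$. Fix a group of $n'$ observations among $X_{m+1},\dots,X_n$, and suppose that
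$$\lambda:=a\,(n'/s^{\nu+d})^{1/\nu}\ge s^{-1/2}.$$
From this group and auxiliary randomness one can construct a $\sigma$-field $\mathcal H$, an event $\mathcal E\in\mathcal H$ with $\mathbb P(\mathcal E)\ge1-e^{-s^c}$, and random functions $\chi,U$ that satisfy the following on $\mathcal E$.

- (a) The function $\chi$ is $\mathcal H$-measurable, with $\chi(0)=1$, $|\chi|\le2$ and $|\nabla\chi|\le C/\lambda$. Also $\sup|\chi-\chi_0|\le e^{-\sqrt s}$, where $\chi_0$ is the characteristic function of a nonrandom symmetric law with second moment at most $C/(s\lambda^2)$.
- (b) For each $z$, $\mathbb E[U(z)|\mathcal H]=0$ and $\mathbb E[U(z)^2|\mathcal H]\le C/\lambda^2$.
- (c) Let $J$ be real and $C^1$, with $\int(J^2+(\partial_1J)^2)/p<\infty$ and $\widehat J=0$ on $[-6/\lambda,6/\lambda]^d$. Then $\int JU=0$, and
$$D:=\mathbf 1_{\mathcal E}\sum_{i\le m}\frac{\partial_1(\chi J)+JU}{p}(X_i)\tag{3}$$
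satisfies $\mathbb E[D|T_s]=0$. This remains true if we also condition on the other $n-m-n'$ observations and on any separate randomness attached to them.

*Proof:* See Sec-B.3 of the Appendix. ∎

Given the group and its auxiliary randomness, the summands in (3) are i.i.d. with mean zero. We shall use this repeatedly.

## IV. Effective Sample Size of the Generalized Sufficient Statistics

We now come to the first main result.

**Theorem 8.** For all $n\ge1$ and $s\ge1$,
$$n_{\rm eff}\asymp\begin{cases}n\min\{1,\tau\}^{2-\nu},&0<\nu<2,\\ n/\log(2+1/\tau),&\nu=2,\\ n,&\nu>2.\end{cases}$$

*Proof:* Let $V(r)=\mathbb E\min\{|X_1|^2,r^2\}$. The claim is that $n_{\rm eff}\asymp n/V(1+1/\tau)$. We use $V(r)\le V(br)\le b^2V(r)$ for $b\ge1$.

**(a) Lower bound.** We may assume $\tau\le1$, since otherwise $s$ can be lowered to $\lfloor n^{1/(\nu+d)}\rfloor$. For a Borel set $B$, differentiation in $\mu_1$ and the Cauchy-Schwarz inequality give
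$$|\mathbb P_0(T_s\in B)-\mathbb P_{\delta e_1}(T_s\in B)|\le\delta\|\ell\|\sqrt{n_{\rm eff}}.\tag{4}$$
It suffices to make the left side at least $1/2$ with $\delta^2\le CV(1/\tau)/n$.

Let $s\ge s_0$. Put
$$\xi=c_1\tau,\qquad \sigma=\xi\sqrt{nV(1/\xi)},\qquad\delta=A\sqrt{V(1/\xi)/n},$$
where $A$ is a large constant. Then $\sigma^2\ge n\mathbb P(|X_1|>1/\xi)\ge c$. Also $\xi\delta\le A/\sqrt n$. So, if $s_0$ is large in terms of $A$, we have $\xi\delta\le1$ and $\delta\le s/(\tau\sqrt n)$.

Consider $W=\sum_i\sin(\xi X_{i1})$. Its variance is at most $4\sigma^2$ under every $\mu$, and its mean is zero at $\mu=0$. At $\mu=\delta e_1$ its mean is
$$n\sin(\xi\delta)\,\mathbb E_0\cos(\xi X_{11})\ge cA\sigma,$$
because a Gaussian scale mixture has a positive characteristic function.

By Chebyshev's inequality and Proposition 6(a), for large $A$ there is a number $b$ with
$$\mathbb P_0(\mathcal G\cap\{W\le b\})>\tfrac34,\qquad\mathbb P_{\delta e_1}(\mathcal G\cap\{W\ge b+2\})>\tfrac34.$$
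By Proposition 6(b), these two sets have disjoint images under $T_s$. Take for $B$ the image of a compact subset of the first set with probability at least $3/4$.

For $s<s_0$ we have $1/\tau\asymp n^{1/\nu}$, and the sample mean suffices. Indeed, truncation and symmetry give
$$\mathbb P_0\Big(\Big|\frac1n\sum_iX_{i1}\Big|\ge\frac\delta2\Big)\le n\mathbb P(|X_1|>r)+\frac{4V(r)}{n\delta^2}\le\frac14$$
for $r=Cn^{1/\nu}$ and $\delta^2=32V(r)/n$.

**(b) Upper bound.** Since $n_{\rm eff}\le n$, we may assume $\nu\le2$. By monotonicity we may assume $s\ge s_0$. Put $m=\lceil n/2\rceil$ and $S'=\sum_{i\le m}\ell(X_i)$. Symmetry gives $\mathbb E[S|T_s]=(n/m)\mathbb E[S'|T_s]$. Hence
$$n_{\rm eff}\le C\,\mathbb E(S'+D)^2\qquad\text{whenever }\mathbb E[D|T_s]=0.\tag{5}$$

First consider one group in Proposition 7 with $\lambda\ge2$. Fix a real Schwartz function $\psi$ with $\widehat\psi=1$ on $[-6,6]^d$, and let $p_r=p*(r^{-d}\psi(\cdot/r))$. For $r\ge1$,
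$$r^{-1}|p_r(x)|+|\partial_1p_r(x)|\le Cr^{-d-1}(1+|x|/r)^{-\nu-d}.\tag{6}$$
This is immediate for $|x|\le r$. Otherwise, split the convolution according to whether the argument of $p$ has norm below $|x|/2$.

If $\nu<2$, let $\bar p=p_\lambda$. If $\nu=2$, let $\bar p$ be the average of the $p_{2^t}$ over the integers $1\le t\le\log_2\lambda$. In the latter case, the bounds (6) add up to at most $C(1+|x|)^{-d-1}(1+|x|/\lambda)^{-1}$. Integration yields, in both cases,
$$\int\frac{\lambda^{-2}\bar p^2+(\partial_1\bar p)^2}{p}\le\frac C{V(\lambda)}.\tag{7}$$

The function $J=p-\bar p$ is admissible in Proposition 7(c). On $\mathcal E$, the sum $S'+D$ has the conditionally i.i.d. centered summands
$$\frac{JU-\partial_1\big((1-\chi)p+\chi\bar p\big)}{p}(X_i).$$
Since $|1-\chi(x)|\le C|x|/\lambda$ and $|x||\ell(x)|\le C$, we have $|\partial_1((1-\chi)p)|\le Cp/\lambda$. Together with (7) and Proposition 7(b), this gives
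$$\mathbb E[(S'+D)^2|\mathcal H]\le Cn\big(\lambda^{-2}+1/V(\lambda)\big)\le Cn/V(1+\lambda)\qquad\text{on }\mathcal E.\tag{8}$$

It remains to handle the failure of $\mathcal E$, which is not negligible when $n$ is much larger than $s$. Take disjoint groups of sizes $n_j=\lfloor2^{-j-2}n\rfloor$, $j\ge0$, and use degree $2^js$ for group $j$. Let $\lambda_j$ be the corresponding value of $\lambda$, and let $j_1$ be the first index with $\lambda_j<2$.

For $j<j_1$, construct $\mathcal E_j$ and $D_j$ as above. Let $\mathcal E_{j_1}$ be the sure event and $D_{j_1}=0$, so that the final bound in (8) holds for $j_1$ as well. Let $\hat\jmath$ be the first index for which $\mathcal E_j$ occurs.

Since $T_s$ is a function of $T_{2^js}$, Proposition 7(c) gives $\mathbb E[D_{\hat\jmath}|T_s]=0$. Moreover, $1+\lambda_j\ge C^{-j-1}(1+1/\tau)$, and $\mathbb P(\hat\jmath=j)\le\exp(-2^{c(j-1)})$ for $j\ge1$. The groups are independent, so (5) and (8) give
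$$n_{\rm eff}\le\frac{n}{V(1+1/\tau)}\sum_jC^{j+1}\,\mathbb P(\hat\jmath=j)\le\frac{Cn}{V(1+1/\tau)}.\qquad∎$$

**Example 1.** For the $d$-variate Cauchy distribution, $n_{\rm eff}\asymp\min\{n,s^{d+1}\}$.

For $\nu<1$ and fixed $s$, we get $n_{\rm eff}\asymp n^{2-2/\nu}\to0$. When $d\ge2$, the matching value $\alpha=1-2/(\nu+d)$ is still positive. Thus a statistic can be sufficient for the Jones et al. and Basu et al. likelihoods while its true information about $\mu$ tends to zero.

## V. Number of Statistics Needed for Efficiency

In this section we estimate the information that is lost, and then derive the thresholds.

**Theorem 9.** If $s\ge s_0$ and $1\le\tau\le s^{1/6}$, then
$$e^{-C\tau}\le1-\frac{n_{\rm eff}}n\le Ce^{-c\tau}.$$

*Proof:* Start from $\log(1+|x|^2)=\int_0^\infty(1-e^{-t|x|^2})e^{-t}\,dt/t$ and write the Gaussian as a Fourier integral. This gives
$$\ell(x)=\int\xi_1\sin(\xi\cdot x)\,w(\xi)\,d\xi,\qquad w(\xi)=\frac{\nu+d}2\int_0^\infty\frac{e^{-t-|\xi|^2/(4t)}}{(4\pi t)^{d/2}}\frac{dt}t.\tag{9}$$
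Both $|\xi|w$ and $|\xi|^2w$ are integrable. For $|\xi|\ge1$,
$$ce^{-2|\xi|}\le w(\xi)\le Ce^{-|\xi|/2}.\tag{10}$$
For the lower bound in (10), restrict $t$ to $[|\xi|/2,|\xi|]$. For the upper bound, use $t+|\xi|^2/(4t)\ge|\xi|/2+t/2+1/(8t)$.

**(a) Upper bound.** Apply Minkowski's inequality to (9). Use (2) for $|\xi|\le c_1\tau$, and the bound $\Delta(\sin(\xi\cdot x))\le n$ elsewhere. We obtain
$$\sqrt{\Delta(\ell)}\le Cne^{-cs^{1/5}}+C\sqrt n\,e^{-c\tau}.$$
Since $n\le s^{\nu+d}$ and $\tau\le s^{1/6}$, the result follows from (1).

**(b) Lower bound.** Apply Proposition 7 with $m=\lceil n/2\rceil$ and $n'=n-m$. Then $\lambda\asymp1/\tau$, so $\lambda\ge s^{-1/2}$ for large $s$. Let $\psi$ now be the characteristic function of a fixed smooth symmetric density supported in the unit ball. Take
$$J(x)=\psi(x)\cos(\xi_0x_1),\qquad\xi_0=6/\lambda+3.$$
This function is admissible, and $\mathbb ED^2\le Cn\tau^2$.

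The summands of $D$ are conditionally centered, and $\mathbb E[U(z)|\mathcal H]=0$. Therefore
$$\mathbb E[SD]=m\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int\ell\,\partial_1(\chi J)\Big]=-m\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int\chi J\,\partial_1\ell\Big].$$

The product $\chi_0J$ is the characteristic function of $\Xi=\pm\xi_0e_1+\Xi'+\Xi''$, where the sign is random, $|\Xi'|\le1$, and $\mathbb E|\Xi''|^2\le C\tau^2/s\le1/2$. With probability at least $1/2$, we thus have $1\le|\Xi_1|\le|\Xi|\le\xi_0+2$. Fourier inversion, (9) and (10) give
$$\int\chi_0J\,\partial_1\ell=(2\pi)^d\,\mathbb E[\Xi_1^2w(\Xi)]\ge e^{-C\tau}.$$
Replacing $\chi_0$ by $\chi$ changes the integral by at most $Ce^{-\sqrt s}$, which is negligible. Hence $|\mathbb E[SD]|\ge ne^{-C\tau}$.

Finally, $\mathbb E[D|T_s]=0$, so the Cauchy-Schwarz inequality gives
$$\Delta(\ell)\ge\frac{\mathbb E[SD]^2}{\mathbb ED^2}\ge ne^{-C\tau}.\qquad∎$$

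When $\tau\to0$, the power sums of infinite variance add nothing to first order.

**Proposition 10.** Let $q$ be the largest integer below $\nu/2$, and let $\Pi$ be the projection onto $\mathcal P_q$ in $L^2(p)$. If $s\ge q$ and $s^{\nu+d}/n\to0$, then $n_{\rm eff}/n\to\|\Pi\ell\|^2/\|\ell\|^2$.

*Proof:* See Sec-C.1 of the Appendix. ∎

**Corollary 11.** Let $n\to\infty$, and consider affine equivariant statistics consisting of $N=N_n$ sample sums.

- (a) For $\nu>1$, we always have $n_{\rm eff}\to\infty$. For $\nu\le1$, this holds if and only if
$$N\big/n^{\frac{2d(1-\nu)}{(2-\nu)(\nu+d)}}\to\infty.$$
If it fails, no estimator of $\mu$ based on these statistics is consistent.
- (b) We have $n_{\rm eff}/n\to1$ if and only if $N/n^{d/(\nu+d)}\to\infty$. In that case, the information lost about the full parameter $(\mu,\Sigma)$ is also $o(n)$.
- (c) We have $n-n_{\rm eff}\to0$ if $N\ge C(n\log^\nu n)^{d/(\nu+d)}$, and $n-n_{\rm eff}\to\infty$ if $N\le c(n\log^\nu n)^{d/(\nu+d)}$.

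*Proof:* See Sec-C.2 of the Appendix. ∎

For $d\ge2$, the exponent in (b) drops if we ask for less symmetry.

**Corollary 12.** Suppose that $N_n/n^{1/(\nu+1)}\to\infty$. In every dimension there are statistics consisting of at most $N_n$ sums of polynomials that lose $o(n)$ information about $(\mu,\Sigma)$ at each parameter value. The span of these polynomials and the constants is invariant under translations and scalar dilations.

*Proof:* See Sec-C.3 of the Appendix. ∎

**Example 2.** The motivating example of [1] has $d=1$, $\nu=3$ and $\alpha=1/2$. Here $\|\ell\|^2=2$ and $\|\Pi\ell\|^2=1$. Thus $(\sum X_i,\sum X_i^2)$ retains half of the information about $\mu$ in the limit. Any $o(n^{1/4})$ initial power sums also retain one half, whereas $T_s$ retains all of it when $s/n^{1/4}\to\infty$.

## VI. Summary and Concluding Remarks

Generalized sufficiency gives Student distributions a data reduction of fixed dimension. We measured its cost under the true distribution, and found how far that cost can be reduced with affine equivariant sample sums. In terms of the matching tuning parameter, the degree needed for efficiency has the same expression in every dimension: $s/n^{(1-\alpha)/2}\to\infty$.

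The results have some limitations. The constants are not optimized, and their dependence on $d$ and $\nu$ is not tracked. The two-sided estimates concern the location only. We have not shown that the exponent in Corollary 12 is optimal for $d\ge2$. Finally, the results concern the information in the statistic, and do not assert that the maximizer of a particular generalized likelihood extracts it.

## Appendix

### A. Proof of results of Section II

**A.1. Proof of Proposition 2.** Let $\mathcal V$ be the span in Definition 1. Convolution with a smooth compactly supported density maps $\mathcal V$ into itself. It tends to the identity as the support shrinks, so it is eventually onto. Hence $\mathcal V$ consists of smooth functions, and it is closed under each $\partial_j$.

A dilation conjugates $\partial_j$ to $2\partial_j$. So $\partial_j$ is nilpotent on $\mathcal V$, and $\mathcal V$ consists of polynomials. By dilation invariance, it contains their homogeneous parts.

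Let $s$ be the largest degree that occurs. The forms of degree $s$ are an irreducible representation of $GL_d(\mathbb R)$, so they all lie in $\mathcal V$. Differentiating them gives $\mathcal V=\mathcal P_s$. ∎

### B. Proof of results of Section III

**B.1. Proof of Lemma 5.** Let $Z$ be the random set. Put $K=\varepsilon k^d$, $r=\lceil k^{1/4}\rceil$, $Q_l=[-2^l,2^l)^d$ for $l\ge0$, and $Q_{-1}=\emptyset$. Outside an event of probability at most $CK2^{-\nu r}+CK^2e^{-rd}$, the set $Z$ lies in $Q_r$ and is $e^{-r}$-separated.

*Step 1: assigning points to scales.* Fix $l\le r$ and put $Z_l=Z\cap(Q_l\setminus Q_{l-1})$. Define $\varepsilon_0$ by $e\varepsilon_0=2^{-2^d-1}$. Subdivide $Q_l$ dyadically until the intensity bound gives mass at most $\varepsilon_0$ to each smallest cube, within the shell. This needs a depth $t_l$ with
$$2^{t_l}\le1+C(K2^{-l\nu})^{1/d}.$$

We want to assign all but $r$ points of $Z_l$ to distinct cubes containing them, of any generation. By the deficiency form of Hall's theorem, this is possible unless some set of more than $t+r$ points meets only $t$ cubes, for some $t\ge1$.

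Such cubes form a subtree containing the root. There are at most $2^{2^dt}$ such subtrees, as one sees by listing the children of each vertex in breadth-first order. For a given subtree, its smallest cubes contain at least $t+r$ points with probability at most
$$\frac{(\varepsilon_0t)^{t+r}}{(t+r)!}\le(e\varepsilon_0)^{t+r}.$$
Summing over $t$, the assignment fails with probability at most $8^{-r}$. All exceptional events together have probability at most $e^{-k^{1/5}}$ for large $k$. Assume that none occurs.

Split the points assigned to generation $t$ in $Q_l$ into $2^d$ classes, according to the parities of the cube indices. Each class is $2^{l+1-t}$-separated. Over all $l$, there are at most $Cr\log k$ classes and at most $Cr^2$ unassigned points.

*Step 2: one class.* Fix $z$ and delete $z^*$ from $Z$. Map a class and $z$ to the unit sphere by $x\mapsto\sigma(x/2^l)$, where
$$\sigma(u)=\frac{(2u,\,|u|^2-1)}{|u|^2+1}.$$
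The image of the class is $2\delta$-separated, with $\delta=c2^{-t}$. At most one of its points is at distance less than $\delta$ from the image of $z$. Declare that point unassigned. The remaining points, together with the image of $z$, form a $\delta$-separated set.

Let $\vartheta$ be the angle between unit vectors $\zeta$ and $\zeta'$, and let $b$ be a positive integer. The kernel
$$\Big(\frac{\sin(b\vartheta/2)}{b\sin(\vartheta/2)}\Big)^{2d}\le\min\Big\{1,\Big(\frac2{b|\zeta-\zeta'|}\Big)^{2d}\Big\}$$
is a polynomial of degree at most $db$ in $\zeta\cdot\zeta'$. On a $\delta$-separated set, its matrix has unit diagonal and off-diagonal row sums at most $C(b\delta)^{-2d}$. These sums are at most $1/2$ for a suitable $b\le C2^t$.

Hence some combination $F$ of these kernels, with coefficients bounded by $2$, equals one at the image of $z$ and zero at the other points. Clearly $|F|\le Ck^d$. The function
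$$F\big(\sigma(x/2^l)\big)\Big(\frac{4^l+|x|^2}{4^l+|z|^2}\Big)^{db}$$
is a polynomial of degree at most $2db$. It equals one at $z$, vanishes on the class, and is bounded by $Ck^d(1+|x|^2)^{db}$.

*Step 3: the product.* Each unassigned point $y\ne z^*$ satisfies $|z-y|\ge e^{-r}/2$. For it, use the factor $(x-y)\cdot(z-y)/|z-y|^2$, which is bounded by $e^{Cr}(1+|x|^2)^{1/2}$.

Let $P_z$ be the product of all the factors. Their degree bounds add up to at most
$$C\sum_{l\le r}2^{t_l}+Cr^2\le CK^{1/d}+Cr^2\le k,$$
provided $\varepsilon$ is small and $k$ is large. Their constants multiply to at most $e^{Cr^3}\le e^{k^{4/5}}$. ∎

**B.2. Proof of Proposition 6.** Let $k=\lfloor s/16\rfloor$ and $M=As/\tau$, where $A\ge2$ is a large constant. Then $nM^{-\nu}=A^{-\nu}s^d$. Put $u_j=x_j/M$. Let $\mathcal G$ consist of the samples for which
$$Z=\{u_j:|u_j|>1\}\text{ is $k$-separable}\quad\text{and}\quad\sum_j\min\{1,|u_j|^k\}\le\tfrac12e^{k/10}.$$

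(a) We have $|\mu|\le M/(2\sqrt n)$, so $Z$ is $CA^{-\nu}s^d$-sparse. Lemma 5 applies for large $A$. For $k\ge\nu+2$, the expectation of the displayed sum is at most $Cn(M^{-\nu}+|\mu/M|^2)\le Cs^d$. Markov's inequality completes the proof of (a).

(b) Put $v_j=y_j/M$ and $W=e^{k/10}$. For large $k$, the polynomials of Definition 4 satisfy $|P_z(x)|\le(2\max\{1,|x|\})^k$.

Let $f(x)=e^{i\zeta\cdot x}$ with $|\zeta|\le k/100$, and let $q$ be its Taylor polynomial of degree $k-1$. Then
$$|f-q|\le32^{-k}|x|^k,\qquad|\nabla(f-q)|\le k\,32^{-k}|x|^{k-1}.$$
Define
$$R(x)=q(x)+\sum_{z\in Z}(f-q)(z)\Big(\frac{x\cdot z}{|z|^2}\Big)^kP_z(x).$$
Then $R\in\mathcal P_{2k}$, $R=f$ on $Z$, and
$$|R-q|\le|Z|\,16^{-k}|x|^k\max\{1,|x|\}^k.\tag{11}$$
We claim that, at every $u_j$ and every $v_j$,
$$|f-R|\le(1+|Z|)\,4^{-k}\min\{1,|x|^k\}.\tag{12}$$

This is clear on $Z$ and for $|x|\le2$. It remains to treat a point $z=v_j\notin Z$ with $|z|>2$. We use the familiar bound of an atom by the integral of a squared polynomial (see [15]).

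Put $\rho=\min\{1,\mathrm{dist}(z,Z)\}$. Let $g$ be affine, with $g(z)=\rho$, $g(z^*)=0$ and $|\nabla g|\le1$. If $Z$ is empty, take $g=\rho=1$. The polynomial
$$G(x)=g(x)P_z(x)\big(x\cdot z/|z|^2\big)^{6k}$$
has degree at most $8k$ and vanishes on $Z$. On the unit ball, $|G(x)|\le2^{k+1}|z|^{1-6k}|x|^k\le|z|^{-4k}|x|^k$. Equality of the power sums gives
$$\rho^2\le\sum_jG(v_j)^2=\sum_jG(u_j)^2\le W|z|^{-8k}<1.$$
So $Z$ is nonempty and $|z-z^*|\le\sqrt W|z|^{-4k}$.

Kellogg's inequality [16] states that $\sup|\nabla P|\le(\deg P)^2r^{-1}\sup|P|$ on a ball of radius $r$. With (11), it shows that
$$|\nabla(f-R)|\le4k^2(1+|Z|)4^{-k}|z|^{2k}$$
on the ball of radius $2|z|$. Since $(f-R)(z^*)=0$ and $4k^2\sqrt W\le4^k$ for large $k$, we obtain (12).

The sums of $R$ over the two samples agree. By (12), the sums of $f$ differ by at most $(1+W)W4^{-k}\le e^{-k}$. Taking $\zeta=M\xi$ proves (b). ∎

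**B.3. Proof of Proposition 7.** We measure lengths in units of $\lambda$ until Step 5.

*Step 1: a sampling formula.* Let
$$\omega(x)=\prod_{j\le d}\Big(\frac{\sin(x_j/s)}{x_j/s}\Big)^{6s},\qquad\mathcal F=\omega\,\mathcal P_{\lfloor3s/2\rfloor}.$$
The inequality $(\sin t/t)^2\le(1+t^2/3)^{-1}$ gives $0\le\omega\le(1+|x|^2/s^2)^{-s}$.

Each $F\in\mathcal F$ lies in $L^2(dx)$ and has Fourier support in $[-6,6]^d$. Therefore
$$\|\partial^\gamma F\|_2\le6^{|\gamma|}\|F\|_2,\qquad\|F\|_\infty+\|\partial_1F\|_\infty\le C\|F\|_2.\tag{13}$$

We have $\omega\ge C^{-s}$ for $|x|\le s$. By Chebyshev's growth bound, a polynomial of degree $j$ bounded by one on this ball is at most $(2|x|/s)^j$ in modulus outside it. Hence
$$|F(x)|\le C^s(|x|/s)^{-s/2}\|F\|_2\qquad\text{for }|x|\ge s.$$
So there is an integer $A=A(d)$ such that, for large $s$, the $L^2$ norm of $F$ outside $Q=[-As,As)^d$ is at most $\|F\|_2/4$.

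Partition $Q$ into cells $Q_j$ of a small fixed side $\eta$, and take any nodes $t_j\in Q_j$. Following Duffin and Schaeffer [17], expand $F(t_j)$ around each $x\in Q_j$ and use (13). This gives
$$\Big\|F\mathbf 1_Q-\sum_jF(t_j)\mathbf 1_{Q_j}\Big\|_2\le(e^{6d\eta}-1)\|F\|_2\le\tfrac14\|F\|_2.$$

Let $\Pi_{\mathcal F}$ be the orthogonal projection onto $\mathcal F$. The operator $\mathcal AF=\sum_jF(t_j)\Pi_{\mathcal F}\mathbf 1_{Q_j}$ on $\mathcal F$ is within $1/2$ of the identity. Put $G_j=\mathcal A^{-1}\Pi_{\mathcal F}\mathbf 1_{Q_j}$. Then
$$F=\sum_jF(t_j)G_j\quad(F\in\mathcal F),\qquad\sum_j\big(G_j(z)^2+(\partial_1G_j(z))^2\big)\le C.\tag{14}$$
The inequality follows by duality from (13) and $\|\sum_jb_jG_j\|_2\le C|b|$.

Write $\partial^{(l)}$ for the derivative with respect to the first coordinate of $t_l$. Differentiating $\mathcal A^{-1}$ gives
$$\partial^{(l)}G_j(z)=-(\partial_1G_j)(t_l)\,G_l(z).\tag{15}$$

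*Step 2: choosing the nodes.* The rescaled observations have density $\tilde p(x)=\lambda^dp(\lambda x)$. Since $\lambda\ge s^{-1/2}$,
$$n'\tilde p(x)\ge ca^{-\nu}(s/r)^{\nu+d}\qquad\text{for }|x|\le r,\ r\ge\sqrt s.\tag{16}$$

Let the $\beta_j$ be translates of one product density, supported inside the respective cells, whose factors are squares of smooth functions. These factors have finite Fisher information. Put $\pi_j=\inf_{Q_j}\tilde p/\max\beta_j$.

Independently, give a member of the group located at $x\in Q_j$ the label $j$ with probability $\pi_j\beta_j(x)/\tilde p(x)$, and otherwise no label. Given the labels, the members are independent, and those labeled $j$ have density $\beta_j$.

Let $t_j$ be the first member labeled $j$. If there is none, choose $t_j$ uniformly in $Q_j$ and call it a *hole*. Let $\mathcal H$ be generated by the labels and the holes.

By (16), any $l$ given cells all contain holes with probability at most $\exp(-ca^{-\nu}l)$. Thus the set of holes, divided by $s$, is $Cs^d\exp(-ca^{-\nu})$-sparse. Choose $a$ so small that Lemma 5 applies with $k=\lfloor s/8\rfloor$.

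Let $\mathcal E$ be the event that this set is $k$-separable and that no hole lies in $|x|\le s^{0.95}$. Lemma 5 and (16) give $\mathbb P(\mathcal E)\ge1-e^{-s^c}$.

*Step 3: a window vanishing at the holes.* Let
$$H_0(x)=\sum_{j<k}\frac{(-\kappa|x|^2/s)^j}{j!},\qquad\chi_0(x)=\omega(x)e^{-\kappa|x|^2/s}.$$
For a small constant $\kappa>0$, Taylor's theorem gives
$$\big|H_0(x)-e^{-\kappa|x|^2/s}\big|\le e^{-k}\Big(\frac{|x|^2}{dA^2s^2}\Big)^k.$$
In particular, $|H_0|\le2e^{-\kappa s^{0.9}}$ at every hole. Put
$$H(x)=H_0(x)-\sum_{\text{holes }y}H_0(y)P_{y/s}(x/s),\qquad\chi=\omega H/H(0).$$

The polynomial $H$ has degree at most $s/4$ and vanishes at the holes. The bounds on $\omega$ and $P_{y/s}$ give
$$\sup|\omega H-\chi_0|\le e^{-k}+Cs^d\exp(s^{0.8}-\kappa s^{0.9}).$$
Hence $\sup|\chi-\chi_0|\le e^{-\sqrt s}$ and $|\chi|\le2$ for large $s$. Bernstein's inequality gives $\|\partial_j\chi\|_\infty\le6\|\chi\|_\infty$.

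Finally, $\chi_0$ is the characteristic function of a sum of independent centered uniform and Gaussian vectors, with second moment $2d(1+\kappa)/s$. This proves (a).

*Step 4: the compensating score.* Fix $z$. For each node that is not a hole, put $v_j=\chi(t_j)G_j(z)$. Define
$$U(z)=\sum_j\delta_jv_j,\qquad\text{where }\delta_jv=-\frac{\partial^{(j)}(\beta_j(t_j)v)}{\beta_j(t_j)}.$$
By (15), $U$ belongs to $\mathcal F$ as a function of $z$.

In the rest of the proof, expectations are conditional on $\mathcal H$. Integration by parts gives $\mathbb EU(z)=0$. For $j\ne l$, it gives
$$\mathbb E[\delta_jv_j\,\delta_lv_l]=\mathbb E[\partial^{(l)}v_j\,\partial^{(j)}v_l].$$
By (14) and (15), the sum of these off-diagonal terms is at most
$$4\,\mathbb E\sum_lG_l(z)^2\sum_j(\partial_1G_j(t_l))^2\le C.$$

The same two equations give $|\partial^{(j)}G_j(z)|\le C|G_j(z)|$. So $|G_j(z)|$ changes by at most a constant factor as the first coordinate of $t_j$ crosses its cell. That coordinate has finite Fisher information, and therefore $\mathbb E(\delta_jv_j)^2\le C\,\mathbb EG_j(z)^2$. Summing over $j$ proves (b).

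*Step 5: orthogonality.* Let $\Phi$ be the vector of monomials defining $T_s$, and let $Y$ be the sum of $\Phi$ over the group. The components of $\chi\,\partial_1\Phi$ lie in $\mathcal F$ and vanish at the holes. By (14),
$$\chi(z)\,\partial_1\Phi(z)=\sum_jv_j\,\partial_1\Phi(t_j).$$
For $\phi\in C_c^\infty$ and any vector $y$, integration by parts in the nodes now gives
$$\chi(z)\,\frac{\partial}{\partial z_1}\mathbb E\,\phi(y+\Phi(z)+Y)=\mathbb E\big[\phi(y+\Phi(z)+Y)\,U(z)\big].\tag{17}$$

Return to the original units by replacing $\chi,\chi_0,U$ with $\chi(\cdot/\lambda)$, $\chi_0(\cdot/\lambda)$ and $\lambda^{-1}U(\cdot/\lambda)$. Identity (17) keeps its form, and (a) and (b) take the stated form. Plancherel's theorem gives $\int JU=0$.

The functions $J$ and $\partial_1J$ are integrable, and $\chi\,\partial_1\Phi$ is bounded. We may therefore multiply (17) by $J(z)$ and integrate by parts in $z_1$. This shows that each summand of (3) is orthogonal to $\phi(T_s)$. Since $y$ was arbitrary, this holds conditionally on all other observations outside the group. This proves (c). ∎

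### C. Proof of results of Section V

**C.1. Proof of Proposition 10.** The sample sum of $\Pi\ell$ is a function of $T_s$. So it suffices to prove that
$$\mathbb E\Big(\mathbb E\Big[\sum_ih(X_i)\Big|T_s\Big]^2\Big)=o(n)\qquad\text{for every }h\perp\mathcal P_q.\tag{18}$$
By increasing $s$, we may assume that $s\to\infty$ while $\tau\to0$.

Consider the functions $\partial_jJ/p$, where $j\le d$, $J$ is real, and $\widehat J\in C_c^\infty(\mathbb R^d\setminus\{0\})$. A function in $L^2(p)$ is orthogonal to all of them exactly when its Fourier transform is supported at the origin. Such a function is a polynomial, and the polynomials in $L^2(p)$ form $\mathcal P_q$. Hence these functions span a dense subspace of $\mathcal P_q^\perp$. By symmetry, it suffices to treat $h=\partial_1J/p$.

Apply Proposition 7 with $m=\lceil n/2\rceil$ and $n'=n-m$. Then $\lambda\to\infty$, so $J$ is eventually admissible. Since $J$ is a Schwartz function and $|1-\chi(x)|\le C|x|/\lambda$,
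$$\mathbb E\Big(\sum_{i\le m}h(X_i)-D\Big)^2\le C_Jn\big(\lambda^{-2}+1-\mathbb P(\mathcal E)\big)=o(n).$$
The symmetry argument used for (5) now gives (18). ∎

**C.2. Proof of Corollary 11.** Recall that $N\asymp s^d$.

(a) The criterion follows from Theorem 8. If $n_{\rm eff}$ is bounded along a subsequence, then (4) with a small fixed $\delta$ rules out consistency.

(b) If $\tau$ is bounded along a subsequence, increase $s$ if necessary so that $1\le\tau=O(1)$. The lower bound of Theorem 9 then keeps $n_{\rm eff}/n$ away from one.

If $\tau\to\infty$, then (2) gives $\Delta(h)\to0$ for each finite combination $h$ of the functions $e^{i\xi\cdot x}$. These combinations are dense in $L^2(p)$. Hence $\Delta(h)=o(n)$ for every $h\in L^2(p)$, and in particular for every score.

(c) By monotonicity, we may take $\tau\sim b\log n$, with $b$ large in the first case and small in the second. Theorem 9 applies and gives $n^{1-Cb}\le n-n_{\rm eff}\le Cn^{1-cb}$. ∎

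**C.3. Proof of Corollary 12.** Let $b_1,b_2,\dots$ be dense in the unit sphere. Choose integers $r_n\to\infty$ and $s_n$ with $r_ns_n\le N_n$ and $s_n/n^{1/(\nu+1)}\to\infty$. Use the statistic
$$\Big(\sum_i(b_j\cdot X_i)^l\Big)_{j\le r_n,\ 1\le l\le s_n},$$
which has the stated invariance.

Each $b_j\cdot X_i$ is univariate Student with $\nu$ degrees of freedom. By (2) with $d=1$, the expected conditional variance of $\sum_i\exp(\sqrt{-1}\,t\,b_j\cdot X_i)$ tends to zero for each fixed $t$ and $j$. These exponentials span a dense subspace of $L^2(p_\theta)$. The argument of Sec-C.2(b) completes the proof. ∎
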